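# When Is Decision Feedback Necessary? Reward–Urgency Misalignment and the Size of Forecasts for Operating-Room Capacity Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Operating-room (OR) capacity is divided among specialties before demand is known, and predicting mean demand can lead to poor allocations. Decision-focused learning responds by feeding the allocation back into training. We ask whether this feedback is needed, or whether squared-loss prediction of better-chosen statistics would suffice. Let $m(\varepsilon)$ be the fewest statistics, fixed in advance, whose exact conditional means determine an allocation with normalized regret at most $\varepsilon$ under every demand law.

For $S$ specialties without surgeon-availability constraints, we prove a dichotomy. If reward and urgency rank the classes of each specialty in the same order, then $m(\varepsilon)=O(S\log S/\varepsilon)$. A single misaligned class can force $m(\varepsilon)\ge\exp(\Omega(\varepsilon^{-1/3}))$, and the exponent $1/3$ is tight over all patterns of misalignment. With repeated feedback, $O(S\log S/\varepsilon^3)$ statistics suffice, whereas no fixed number of rounds gives a polynomial bound. With time-varying surgeon availability, there are arbitrarily large $T$-period instances on which any $T^p$ fixed statistics leave regret $\Omega(1/p)$. All lower bounds are worst-case over demand laws.

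# Chapter 1. Introduction

A hospital commits OR time to its specialties before it knows their workloads. Each specialty then decides whom to treat and when, weighing the reward of a case against the cost of delaying it. The value of an hour of capacity therefore depends on the whole waitlist and on the hours granted in other periods. A useful forecast must carry enough information to price that hour.

## 1.1 Setting and Research Problem

We work in the model of a recent thesis on decision-focused OR-capacity allocation, cited below as the Thesis. It compares a squared-loss demand predictor with one trained through the allocation problem. In a two-class specialization, it proves that the former can retain positive regret with unlimited data. On hospital data, the latter removes 46.1% of the former's regret. The Thesis identifies feedback as what separates the two methods, and reward–urgency misalignment as a driver of the gap.

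That comparison changes two things together: it abandons mean demand as the target, and it introduces feedback. A hospital could make only the first change. It could predict tail probabilities, moments, or the payoffs of candidate schedules, and keep its ordinary regression pipeline. Our question is when such a repair can replace feedback.

## 1.2 Contributions

We allow squared-loss training to use any fixed transformation of demand and any subsequent decision rule. We then count the outputs needed to guarantee regret $\varepsilon$ under every demand law.

First, for the model without surgeon-availability constraints, we establish the following picture (Theorem 5.1 and Proposition 4.1). The number of specialties is held fixed in the table.

| Classes within a specialty | Training | Worst-case number of outputs |
|---|---|---|
| Reward and urgency aligned | No feedback | $O(\varepsilon^{-1})$ |
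| One misaligned class | No feedback | $\exp(\tilde\Theta(\varepsilon^{-1/3}))$ |
| Arbitrary | No feedback | $\exp(\tilde\Theta(\varepsilon^{-1/3}))$ |
| Arbitrary | Repeated feedback | $O(\varepsilon^{-3})$ |

Here $\tilde\Theta$ hides powers of $\log(1/\varepsilon)$. The upper bounds do not depend on the numbers of periods, surgeons or classes.

Second, with time-varying surgeon availability, we extend the Thesis's regret floor from the mean to every polynomial-size family of statistics. On a sequence of growing instances, the floor depends only on the degree of the polynomial (Theorem 5.2).

Third, with one misaligned class, polynomially many outputs can require $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ rounds of training (Theorem 5.3).

# Chapter 2. Related Work

Two lines of research meet in our question. One designs predictors for optimization. The other measures how many expectations are needed to make a decision.

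## 2.1 Prediction for optimization

Donti et al. (2017) and Elmachtoub and Grigas (2022) train predictors through a downstream problem. Homem-de-Mello et al. (2024) and Er and Liu (2025) study when an adjusted point forecast reproduces a two-stage optimum.

Other work removes the optimizer from the training loop. Shah et al. (2022) fit surrogate losses beforehand. Garg and Li (2026) obtain regret bounds from a supervised loss in allocation problems where conditional means are sufficient. Our lower bounds limit how far mean-based prediction can be taken once there is a scheduling stage.

## 2.2 Sufficient statistics and interaction

Ramaswamy et al. (2013) build consistent least-squares surrogates from low-rank loss matrices. Gopalan et al. (2024) relate sufficient statistics to approximate rank, and show that convex Lipschitz functions of one variable have approximate rank $\tilde\Theta(\varepsilon^{-2/3})$. Our $m(\varepsilon)$ follows their notion of sufficiency.

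The closest separation is due to Dagan and Feldman (2020). They show that non-adaptive statistical queries need exponential resources to optimize certain convex linear models. Our lower bounds hold within a given scheduling model, allow exact expectations, and have a matching upper bound when surgeon constraints are absent.

We borrow three techniques. Lemma B.3 is an instance of the pattern matrix method of Sherstov (2011). Lemma B.4 adapts the orthogonality argument of Blum et al. (1994). Bounding approximate rank through a quantum algorithm follows Beals et al. (2001) and Buhrman and de Wolf (2001). The new ingredients are the scheduling constructions and the algorithm of Section B.4.

# Chapter 3. The Model

There are $S\ge2$ specialties and $T$ periods. Period $t$ has capacity $B^t$, and surgeon $k$ can work $a_k^t$ units in it. Each specialty has its own surgeons and demand classes. Class $c$ has reward $r_c\ge0$ and per-period waiting penalty, or urgency, $\beta_c\ge0$. Serving one unit in period $t$ is worth
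$$\nu_c^t=r_c+(T-t+1)\beta_c .$$

## 3.1 Deterministic Setting

An allocation belongs to $\mathcal Y=\{Y\ge0:\sum_sY_s^t\le B^t\ \forall t\}$. Given demand $d$, specialty $s$ gains
$$G_s(Y_s,d_s)=\max_{X\ge0}\Big\{\sum_{k,c,t}\nu_c^tX_{k,c}^t:\ \sum_cX_{k,c}^t\le a_k^t,\ \ \sum_{k,c}X_{k,c}^t\le Y_s^t,\ \ \sum_tX_{k,c}^t\le d_{k,c}\Big\}.\tag{3.1}$$

The total $G=\sum_sG_s$ is the Thesis's second-stage value, up to a term that does not depend on $Y$. It is concave and nondecreasing in $Y$. It is also $\bar\nu$-Lipschitz in the $\ell_1$ norm, where $\bar\nu=\max_c\nu_c^1$.

An instance is **uncapped** if the constraints involving $a_k^t$ are dropped. Demand can then be summed over the surgeons of a specialty. An instance is **aligned** if the classes of each specialty can be ordered so that both $r_c$ and $\beta_c$ are nonincreasing.

## 3.2 Stochastic Setting

The hospital observes covariates $w$ and chooses $Y$ before seeing demand $D$. Let $\mathbb P$ be the conditional law of $D$. The normalized regret is
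$$\operatorname{reg}_{\mathbb P}(Y)=\frac{\max_{Y'\in\mathcal Y}\mathbb E\,G(Y',D)-\mathbb E\,G(Y,D)}{\Lambda},\qquad \Lambda=\bar\nu\sum_tB^t>0.$$
All our statements apply to one context at a time, so we suppress $w$.

# Chapter 4. Methodology: Training With and Without Feedback

## 4.1 Open-loop routes

With unlimited data and an unrestricted hypothesis class, squared-loss regression of a label $\phi(D)$ returns its conditional mean. This motivates the following definition.

**Definition 4.1.** An *open-loop route* with $m$ outputs consists of a measurable label map $\phi$ from demands to $\mathbb R^m$ and a decision map $\hat Y:\mathbb R^m\to\mathcal Y$. Both may depend arbitrarily on the instance. We write $m(\varepsilon)$ for the least $m$ such that some route satisfies
$$\operatorname{reg}_{\mathbb P}\big(\hat Y(\mathbb E_{\mathbb P}\phi(D))\big)\le\varepsilon$$
for every law $\mathbb P$ under which $\phi$ is integrable.

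The Thesis's squared-loss route takes $\phi(d)=d$ and lets $\hat Y$ solve the deterministic problem. The definition also covers moments, histograms, payoffs of a fixed menu of allocations, and regression onto hindsight-optimal allocations. It does not cover methods that retain the sample, or a simulator, and solve a stochastic program at decision time, such as Bertsimas and Kallus (2020).

## 4.2 Routes with feedback

**Definition 4.2.** An *$R$-round route* uses label maps $\phi_1,\dots,\phi_R$. Each $\phi_j$ is a deterministic function of the forecasts from earlier rounds, and the allocation is a deterministic function of all the forecasts. Forecasts are exact conditional means unless stated otherwise.

A natural choice is to predict the shadow prices of capacity at the current allocation and then update that allocation. These prices also drive the gradient in decision-focused training. The following benchmark is a standard use of mirror ascent; compare Feldman et al. (2017).

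**Proposition 4.1.** On every instance, $R$ rounds of $ST$ outputs give regret at most $\sqrt{\ln S/(2R)}+2\tau$, provided each forecast is within $\tau\bar\nu$ of its target. On uncapped instances with exact forecasts, $O(\varepsilon^{-2}\log S)$ rounds of $O(S/\varepsilon)$ outputs give regret at most $\varepsilon$.

# Chapter 5. Closed Forms and the Value of Feedback

## 5.1 The second-stage value

Consider one uncapped specialty with capacities $y\in\mathbb R_+^T$. Put
$$M_t=y^1+\dots+y^t,\qquad |y|=M_T,\qquad \Gamma_y(z)=\frac1T\sum_t\min(z,M_t).$$
Order its classes so that $\beta_1\ge\dots\ge\beta_C$, and set $\beta_{C+1}=0$. The next lemma is the multi-class form of the Thesis's sequencing rule.

**Lemma 5.1.** The gain of the specialty is
$$\max\Big\{\sum_cr_cx_c+T\sum_c(\beta_c-\beta_{c+1})\,\Gamma_y(x_1+\dots+x_c):\ 0\le x\le d,\ \sum_cx_c\le|y|\Big\}.\tag{5.1}$$

## 5.2 The alignment dichotomy

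**Theorem 5.1.** There are absolute constants $c_1,c_2,\varepsilon_0>0$ such that the following hold for $0<\varepsilon<\varepsilon_0$.

**(a)** Every uncapped, aligned instance has $m(\varepsilon)\le c_2S\log S/\varepsilon$.

**(b)** Some uncapped instance has
$$m(\varepsilon)\ge\exp(c_1\varepsilon^{-1/3}).$$
It has two specialties, constant capacity, and $O(\varepsilon^{-1/3})$ periods and classes. Removing one class makes it aligned.

**(c)** Every uncapped instance has
$$m(\varepsilon)\le S\log S\cdot\exp\big(c_2\varepsilon^{-1/3}\log^5(1/\varepsilon)\big).$$

Under alignment, a specialty serves its waitlist in one fixed order, and its gain separates over the cumulative capacities $M_t$.

An urgent class with low reward breaks this separation. The specialty must decide how much of that class to serve first, and this decision delays all the other classes equally. In our construction the best delay is a median taken across periods. The marginal value of capacity in one period then becomes a majority vote that depends on the allocation in the others. Fixed labels must anticipate exponentially many such votes, while feedback evaluates only the current one.

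**Remark 5.1.** Alignment is a condition *within* specialties. The Thesis's two-class model is uncapped and aligned, and so is the main operating point of its case study, where urgency depends only on the specialty. In those settings, part (a) shows that better labels can make the population regret arbitrarily small without feedback.

## 5.3 Surgeon availability

Part (a) can fail when surgeons have calendars, even with one class. Let $c_0>0$ be the absolute constant in Paturi's theorem, stated in Section B.2.

**Theorem 5.2.** Let $n$ be odd and let $\Delta\ge2$ be an integer. There is an instance with one class, $T=2\Delta(n+1)$ periods, $2\Delta+1$ specialties, at most $T^2$ surgeons, and $a_k^t\in\{0,1\}$, with the following property. Every open-loop route with $m+1\le\Delta^{c_0n/2}/50$ has regret at least $1/(32(n+1))$ under some demand law.

Given $p\ge1$, take the smallest odd $n>2p/c_0$ and let $\Delta$ grow. Every route with at most $T^p$ outputs then has regret $\Omega(1/p)$. This floor vanishes neither with more data nor as the instances grow.

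The lower bounds also survive randomization, provided forecasts have finite precision.

**Proposition 5.1.** Let labels take values in $[-1,1]$. Allow the labels and decision map to be random, independently of the law, and allow worst-case forecast errors of up to $\tau$ per output.

- On the instance of Theorem 5.1(b), if $m\le\tau\exp(c_1\varepsilon^{-1/3})$, some fixed law gives expected regret at least $\varepsilon/2$.
- On the instance of Theorem 5.2, if $m\le\tau\Delta^{c_0n/2}$, some fixed law gives expected regret at least $1/(64(n+1))$.

## 5.4 Repeated feedback

One might hope that a first forecast followed by a few corrections is enough. The next theorem rules this out in the worst case.

**Theorem 5.3.** Let $R\ge1$ and let $n\ge3$ be odd. There is an uncapped two-specialty instance with $T=2n(R+1)$, aligned except for one class, with the following property. Every $R$-round route with $m$ outputs per round and $1+2nRm<2^{n/3}/(4n^2)$ has regret at least
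$$\frac{(2n)^{-3R-4}}{64(R+1)^3}$$
under some demand law.

For fixed $R$, regret $\varepsilon$ can therefore require $\exp(\Omega_R(\varepsilon^{-1/(3R+4)}))$ outputs. Taking $n$ to be a large multiple of $\log(1/\varepsilon)$ shows that $\varepsilon^{-O(1)}$ outputs can require $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ rounds.

# Chapter 6. Conclusion

Accuracy-based training can fail because it predicts the wrong statistics, or because no short list of statistics is adequate. In uncapped, aligned OR models only the first failure occurs. One misaligned class, or time-varying surgeon availability, can produce the second. Feedback then reduces the size of the forecast by a superpolynomial factor.

These results are asymptotic and worst-case, and they give no meaningful numerical bound for a five-day horizon. Proposition 4.1 concerns shadow-price regression and does not prove convergence of the Thesis's point-forecast algorithm. We also leave open a matching upper bound for Theorem 5.2 and the optimal number of rounds.

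# Appendix A. Proofs of Results in Chapter 4

**Proof of Proposition 4.1.** Let $\pi(Y,d)$ be optimal dual prices of the constraints involving $Y$ in (3.1), selected by a fixed measurable rule. Truncating them at $\bar\nu$ preserves dual feasibility and optimality. Thus $\mathbb E\pi(Y,D)\in[0,\bar\nu]^{ST}$ is a supergradient of $\mathbb EG(\cdot,D)$ at $Y$.

Start from the equal split $Y^{(1)}$. In round $j$, forecast $\pi(Y^{(j)},D)$ and clip the forecast $g^{(j)}$ to $[0,\bar\nu]^{ST}$. Multiply each entry of $Y^{(j)}$ by the corresponding entry of $\exp\big(\sqrt{8\ln S/R}\,g^{(j)}/\bar\nu\big)$, and rescale period $t$ to total $B^t$.

The exponential-weights bound (Cesa-Bianchi and Lugosi 2006, Theorem 2.2), applied in each period, gives
$$\sum_j\langle g^{(j)},Y-Y^{(j)}\rangle\le\Lambda\sqrt{R\ln S/2}\qquad\text{for all }Y\in\mathcal Y.$$
Replacing forecasts by their targets costs at most $2\tau\Lambda$ per round. By concavity, the average of the $Y^{(j)}$ has the stated regret.

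In an uncapped instance, round $(T-t+1)/T$ down to a multiple of $\varepsilon/2$ in the time weights. This lowers every gain by between $0$ and $\varepsilon\Lambda/2$. Periods with the same rounded value can be merged, leaving $O(1/\varepsilon)$ periods. Apply the preceding argument to the merged model with accuracy $\varepsilon/2$. ∎

# Appendix B. Proofs of Results in Chapter 5

## B.1 Closed forms and aligned instances

**Proof of Lemma 5.1.** A schedule with class totals $x_c$ has value
$$\sum_cr_cx_c+\sum_c(\beta_c-\beta_{c+1})\sum_t\ \sum_{c'\le c,\ t'\le t}X_{c'}^{t'}.$$
The innermost sum is at most $\min(x_1+\dots+x_c,M_t)$. Serving the classes in order, without idling, attains all these bounds at once. ∎

**Lemma B.1.** Scale an uncapped instance so that $\bar\nu=\sum_tB^t=1$. Suppose each specialty has a space $V_s$ of bounded measurable functions, of dimension at most $m_0$, such that $G_s(y,\cdot)$ is within $\delta$ of $V_s$ in supremum norm whenever $y\ge0$ and $|y|\le1$. Then $m(7\delta)\le S(2+\log_2S)m_0$.

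*Proof.* Use the labels $\lambda v(d_s/\lambda)$, where $v$ runs over a basis of $V_s$ and $\lambda=2^{-j}$ for $0\le j\le\lceil\log_2S\rceil$.

Given $Y_s$, take the smallest such $\lambda\ge|Y_s|$, so that $\lambda\le2|Y_s|+1/S$. Since $G_s(\lambda y,\lambda d)=\lambda G_s(y,d)$, the label means estimate $\mathbb EG_s(Y_s,D_s)$ within $\lambda\delta$. They therefore estimate $\mathbb EG(Y,D)$ within $3\delta$. Maximizing the estimate over a finite $\ell_1$ $\delta$-net of $\mathcal Y$ gives regret at most $7\delta$. ∎

**Proof of Theorem 5.1(a).** Put $r_{C+1}=0$ and $d_{\le c}=d_1+\dots+d_c$. Under alignment, the objective of (5.1) is nondecreasing in every partial sum $x_1+\dots+x_c$. These sums can all attain their upper bounds $\min(d_{\le c},|y|)$. Hence
$$G_s(y,d)=H_d(|y|)+\sum_tJ_d(M_t),\tag{B.1}$$
where
$$H_d(z)=\sum_c(r_c-r_{c+1})\min(z,d_{\le c}),\qquad J_d(z)=\sum_c(\beta_c-\beta_{c+1})\min(z,d_{\le c}).$$
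After scaling, $H_d$ and $TJ_d$ are 1-Lipschitz and vanish at zero. Their values at the multiples of $\delta/2$ in $[0,1]$ span a space satisfying Lemma B.1 with $m_0=O(1/\delta)$. ∎

## B.2 Lemmas for the lower bounds

For nonempty $A\subseteq[T]$, define the deviation from the median,
$$\Phi_A(x)=\min_{v\in\mathbb R}\sum_{t\in A}|x_t-v|.$$
This function is 1-Lipschitz in $\ell_1$. Clipping $x$ to the cube $[-1,1]^T$ does not increase it.

Suppose $A=A'\cup\{j\}$, where $j\notin A'$ and $|A'|$ is odd. Let $x_t=\pm1$ on $A'$, let $|x_j|\le1$, and put $\Sigma=\sum_{t\in A'}x_t$. For $|v|\le1$ the sum equals $|A'|-\Sigma v+|x_j-v|$. Since $|\Sigma|\ge1$, it is minimized at $v=\operatorname{sign}\Sigma$, so
$$\Phi_A(x)=|A|-|\Sigma|-x_j\operatorname{sign}\Sigma.\tag{B.2}$$

**Lemma B.2 (One misaligned class computes a median).** For each even $T$ there is an uncapped two-specialty instance with $B^t=8$ and $O(T)$ classes, aligned except for one class. It admits a map $x:\mathcal Y\to[-1,1]^T$ and two families of finitely supported demand laws:

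- for $s\in[-1,1]^T$, a *linear law*, to which we assign the loss $-\langle s,x\rangle$;
- for nonempty $A$ of even size, a *median law*, to which we assign the loss $\Phi_A(x)$.

If $\mathbb P$ is a finite mixture of these laws and $L$ is the same mixture of their losses, then
$$\operatorname{reg}_{\mathbb P}(Y)\ge\frac{L(x(Y))-\min_{[-1,1]^T}L}{32T^3}.$$

*Proof.* Put $\bar r=T(T+2)/2$. Specialty 1 has classes $c=0,\dots,T+1$ with $\beta_c=T+1-c$. Specialty 2 has classes $c=1,\dots,T$ with $\beta_c=T-c+\frac12$, and a class $T+1$ with urgency zero. Class $0$ has reward zero, and every other class has reward $\bar r$. Thus $\bar\nu\le2T^2$ and $\Lambda\le16T^3$. In both specialties, class $T+1$ always has demand $8T$.

Giving unallocated capacity to specialty 2 cannot increase regret, so assume this has been done. Write the cumulative capacities as $M_t=4t+x_t$ for specialty 1 and $4t-x_t$ for specialty 2. Every $x$ in the cube is feasible. Let $x(Y)$ be $x$ clipped to the cube.

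*Specialty 2* always has $d_{\le c}=4c+2$ for $1\le c\le T$. Its concave function $J_d$ has slope $T-t+\frac12$ on $[4t-2,4t+2]$. By (B.1),
$$G_2\le\text{const}-\bar rx_T-\sum_t(T-t+\tfrac12)x_t,\tag{B.3}$$
with equality on the cube.

*Specialty 1* has demand indexed by $u_0\in\{0,1\}$ and $\xi\in[-2,2]^T$:
$$d_0=2u_0,\qquad d_1+\dots+d_c=4c+\xi_c-u_0\quad(1\le c\le T).$$
These demands are nonnegative. Suppose it serves $z_0=u_0+v$ units of class $0$, where $|v|\le u_0$. The other classes share one reward, so it is optimal to fill the remaining capacity with them in urgency order. With $z_c=4c+\xi_c+v$ for $c\ge1$, Lemma 5.1 gives the value
$$\bar r(M_T-z_0)+\sum_{c=0}^T\sum_{t=1}^T\min(z_c,M_t).$$

Bound the minimum by $z_c$ when $c<t$ and by $M_t$ when $c>t$. Both bounds are exact on the cube, where every $|v|\le u_0$ is also feasible. For $c=t$, use $\min(z,M)=(z+M-|z-M|)/2$.

In the resulting expression, the linear coefficient of $v$ is $-\bar r+T(T+1)/2+T/2=0$. The linear terms in $x$ cancel those in (B.3). Therefore
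$$G(Y,d)\le\text{const}(d)-\tfrac12\min_{|v|\le u_0}\sum_t|x_t-\xi_t-v|,\tag{B.4}$$
with equality on the cube.

For the linear law, take $u_0=0$ and a random $\xi\in\{\pm1\}^T$ with mean $s$. The expected sum in (B.4) is $T-\langle s,x\rangle$ on the cube, and clipping does not increase it.

For the median law, take $u_0=1$ and $\xi=0$ on $A$. Off $A$, take $\xi=2\sigma$, where $\sigma$ is a fixed sign vector with sum zero, multiplied by a fair random sign. Off $A$ we have $|x_t-\xi_t-v|\ge2-\sigma_t(x_t-v)$, with equality when $|x_t|,|v|\le1$. The terms $\sigma_tv$ sum to zero, and the terms $\sigma_tx_t$ have mean zero. The expected minimum in (B.4) is thus at least $2(T-|A|)+\Phi_A(x)$, with equality on the cube.

Consequently $\mathbb EG(Y,D)\le\text{const}-\frac12L(x(Y))$, with equality on the cube. Dividing by $\Lambda$ proves the claim. ∎

We use the following theorem of Paturi (1992). There is $c_0>0$ such that, for odd $n$, no polynomial of degree below $c_0n$ approximates $\operatorname{MAJ}(z)=\operatorname{sign}\sum_lz_l$ within $1/3$ on $\{\pm1\}^n$.

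A *table* is an array $\zeta\in\{\pm1\}^{n\times\Delta}$. A *key* is a pair $q=(\sigma,\alpha)\in[\Delta]^n\times\{\pm1\}^n$. Put
$$f_q(\zeta)=\operatorname{sign}\sum_l\alpha_l\zeta_{l,\sigma_l},\qquad\eta=\Delta^{-c_0n/2}.$$

**Lemma B.3.**

(i) There are laws $\mu_q^\pm$ on tables with $\pm\mathbb E_{\mu_q^\pm}f_q\ge1/3$ and the following property. For every function $|\phi|\le1$, the average over keys of $|\mathbb E_{\mu_q^+}\phi-\mathbb E_{\mu_q^-}\phi|$ is at most $2\eta$.

(ii) Given any $m$ real functions on tables, with $m+1\le1/(50\eta)$, there are a key $q$ and laws $\mu^\pm$ that give these functions identical means and satisfy $\pm\mathbb E_{\mu^\pm}f_q\ge1/4$.

*Proof.* (i) By Paturi's theorem and linear programming duality, there is $\psi$ on $\{\pm1\}^n$ that is orthogonal to all polynomials of degree below $c_0n$ and satisfies $\sum|\psi|=1$ and $\sum\psi\operatorname{MAJ}\ge1/3$. Taking its odd part and renormalizing preserves these properties, so assume $\psi$ is odd.

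Set $\psi_q(\zeta)=2^{-n(\Delta-1)}\psi((\alpha_l\zeta_{l,\sigma_l})_l)$. Let $\mu_q^\pm$ be twice its positive and negative parts. Negating $\zeta$ exchanges these laws and negates $f_q$, which gives $\pm\mathbb E_{\mu^\pm_q}f_q\ge1/3$.

For $I\subseteq[n]$, put $\tilde\psi(I)=\sum_z\psi(z)\prod_{l\in I}z_l$. It is at most one in absolute value and vanishes if $|I|<c_0n$. Expanding $\phi$ in its Fourier series gives
$$\sum_\zeta\psi_q(\zeta)\phi(\zeta)=\sum_I\tilde\psi(I)\,\hat\phi(\{(l,\sigma_l):l\in I\})\prod_{l\in I}\alpha_l.$$
Square this identity and average over $\alpha$, which removes the cross terms. A given set with one position in each row of $I$ is selected by $\sigma$ with probability $\Delta^{-|I|}$. By Parseval's identity the mean square is at most $\eta^2$, and Cauchy–Schwarz proves (i).

(ii) Let $V$ be the span of the given functions and the constant $1$. Choose $\dim V$ tables $\zeta_j$ maximizing the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, the basis $e_j$ defined by $e_j(\zeta_i)=\mathbf 1\{i=j\}$ satisfies $|e_j|\le1$. Also $\sum_je_j=1$.

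Put $b_j=\mathbb E_{\mu_q^+}e_j-\mathbb E_{\mu_q^-}e_j$, so that $\sum_jb_j=0$. By (i), some key has $\sum_j|b_j|\le1/25$. Add mass $\max(-b_j,0)$ at $\zeta_j$ to $\mu_q^+$, and mass $\max(b_j,0)$ to $\mu_q^-$. The two measures now agree on $V$, and each has gained the same mass, at most $1/50$. After normalization, the required correlations are at least $(1/3-1/50)/(1+1/50)>1/4$. ∎

The next lemma is needed only for Theorem 5.3. In it, $q,\zeta\in\{\pm1\}^n$ and $f_q(\zeta)=\operatorname{sign}\langle q,\zeta\rangle$. Expectations and norms refer to the uniform law.

**Lemma B.4.** Let $n\ge3$ be odd and put $\gamma=1/(4n^2)$. If a space $V$ of functions on $\{\pm1\}^n$ has dimension $M<\gamma2^{n/3}$, then there are $q$ and $g\perp V$ with $|g|\le1$ and $\mathbb E[gf_q]\ge\gamma$.

*Proof.* The functions $h_q(\zeta)=\exp(\mathrm i\pi\langle q,\zeta\rangle/4)$ are orthonormal. Let $P_j=\Pr(\langle q,\zeta\rangle=j)$. These probabilities are nonincreasing over positive odd $j$, and $P_1\ge1/(n+1)$. Hence
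$$|\mathbb Ef_qh_q|=\sqrt2\,\big[(P_1+P_3)-(P_5+P_7)+\cdots\big]\ge P_1-P_3=\frac{4P_1}{n+3}\ge4\gamma.$$

Suppose the conclusion fails. By duality, each $f_q$ is within $\gamma$ in $L^1$ of some $v_q\in V$. By Auerbach's lemma, $V$ has a basis $e_j$ with $\|e_j\|_1=1$ whose coordinate functionals have norm one. The coordinates of $v_q$ are therefore at most $2$ in absolute value.

The set $E=\{\sum_j|e_j|\le M/\gamma\}$ has probability at least $1-\gamma$, and $\|e_j\mathbf 1_E\|_2^2\le M/\gamma$. For every $q$,
$$4\gamma\le2\gamma+2\sum_j|\mathbb E[e_j\mathbf 1_Eh_q]|.$$
Average over $q$ and apply the inequalities of Cauchy–Schwarz and Bessel. This gives $\gamma\le M(2^{-n}M/\gamma)^{1/2}$, contradicting the bound on $M$. ∎

## B.3 The lower bounds

**Proof of Theorem 5.1(b).** Take $\Delta=2$, an odd $n$, and the instance of Lemma B.2 with $T=4n+2$. Index its first $4n$ periods by $(l,j,b)\in[n]\times[2]\times\{\pm1\}$. For a table $\zeta$, let
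$$A(\zeta)=\{(l,j,\zeta_{l,j}):l\in[n],\,j\in[2]\}\cup\{T-1,T\}.$$

For a key $q$, define the vector $s_q$ by
$$s_q(l,\sigma_l,b)=\alpha_lb,\qquad s_q(l,j,b)=(-1)^l\ \ (j\ne\sigma_l),\qquad s_q(T-1)=1,\qquad s_q(T)=0.$$
Since $n$ is odd, the sum of $s_q$ over $A(\zeta)\setminus\{T\}$ is $\sum_l\alpha_l\zeta_{l,\sigma_l}$.

Consider a route with $m+1\le2^{c_0n/2}/50$. The mean of each label under the median law of $A(\zeta)$ is a function of $\zeta$. Apply Lemma B.3(ii) to these $m$ functions. Let $\mathbb P^\pm$ be the equal mixture of the linear law of $s_q$ and the median law of $A(\zeta)$ with $\zeta\sim\mu^\pm$. The route makes the same forecast, and so the same allocation, under both laws.

The corresponding losses are
$$L^\pm(x)=-\tfrac12\langle s_q,x\rangle+\tfrac12\mathbb E_{\mu^\pm}\Phi_{A(\zeta)}(x).$$
Because $\Phi_A$ is 1-Lipschitz, moving the first $T-1$ coordinates of a point in the cube to $s_q$ does not increase $L^\pm$. After that move, (B.2) gives $L^\pm=\text{const}-\frac12x_T\mathbb E_{\mu^\pm}f_q$. Thus
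$$L^\pm(x)-\min L^\pm\ge(1\mp x_T)/8.$$

By Lemma B.2, the two regrets of any allocation average at least $1/(256T^3)$. Choose the largest odd $n$ for which this exceeds $\varepsilon$. Then $n=\Theta(\varepsilon^{-1/3})$, and the claim follows. ∎

**Proof of Theorem 5.2.** Let $r=1$, $\beta=0$ and $B^t=1$, so that $\Lambda=T$. Let $\mathcal H$ be the group $\mathbb Z_\Delta\times\{\pm1\}$, written multiplicatively. View a key as a sequence $q_l=(\sigma_l,\alpha_l)\in\mathcal H$. The periods are the pairs $(l,h)$ with $0\le l\le n$ and $h\in\mathcal H$.

There is one specialty for each $g\in\mathcal H$. For each period with $l\ge1$, it has a dedicated surgeon available only in that period. It also has a flexible surgeon, available in all those periods and in $(0,g)$. One further specialty has a single surgeon, available in all periods $(0,h)$.

Given a table $\zeta$, call $(l,(j,b))$ *true* if $l\ge1$ and $b\zeta_{l,j}=1$. Put
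$$A_g=\{(l,hg):(l,h)\text{ is true}\}\cup\{(0,g)\}.$$
We use two kinds of demand. Any demand not mentioned is zero.

- In the *table demand*, the flexible surgeon of $g$ has demand $(n+1)/2$, and its dedicated surgeons outside $A_g$ have demand one. Specialty $g$ gains its capacity in periods outside $A_g$ with $l\ge1$, plus $\min\{(n+1)/2,\sum_{t\in A_g}Y_g^t\}$.
- In the *key demand*, the dedicated surgeons of $g$ for the periods $(l,q_lg)$ have demand one. The further specialty has demand $2\Delta$ with probability $1/2$.

Apply Lemma B.3(ii) to the labels evaluated at table demands. Let $\mathbb P^\pm$ mix the key demand equally with the table demand for $\zeta\sim\mu^\pm$. The forecasts under these laws coincide.

Each period $(l,h)$ with $l\ge1$ has one owner $g$ satisfying $q_lg=h$. Moving capacity to the owner raises the key gain by the amount moved and lowers the table gain by at most that amount. We may therefore give these periods wholly to their owners. Let $y_g$ be the share of $g$ in period $(0,g)$, and give the rest of that period to the further specialty, its only other possible user. Neither change increases either regret.

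Under the table demand, the share $y_g$ adds $y_g$ to the gain if $f_q(\zeta)=-1$ and adds nothing otherwise. The expected gain is therefore
$$\text{const}+\sum_g\Big[\tfrac14(1-y_g)+\tfrac12y_g\Pr(f_q=-1)\Big]=\text{const}-\tfrac14\,\mathbb Ef_q\sum_gy_g.$$
The two regrets are at least $\sum_gy_g/(16T)$ and $\sum_g(1-y_g)/(16T)$. These average $1/(32(n+1))$. ∎

**Proof of Proposition 5.1.** In either construction, use the laws of Lemma B.3(i), which do not depend on the labels. For a uniform key, the means of a label under $\mathbb P^+$ and $\mathbb P^-$ differ by at most $\eta$ on average.

If $m\le\tau/\eta$, Markov's inequality shows that all $m$ differences are at most $2\tau$ with probability at least $1/2$. In that event their midpoint is an admissible forecast under both laws. Averaging over the key, the sign and the route's randomness gives half the earlier regret bound. Some fixed key and sign attain at least this average. ∎

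**Proof of Theorem 5.3.** Use Lemma B.2 with $T=2n(R+1)$. Split the periods into blocks $I_i=\{i\}\times[n]\times\{\pm1\}$ for $1\le i\le R+1$. Keys $q_1,\dots,q_{R+1}\in\{\pm1\}^n$ define a point $x^*$ by $x^*_{(i,l,b)}=bq_{i,l}$.

Put $\gamma=1/(4n^2)$ and $w_i=w_0(2n)^{-3i}$, so that $2nw_i=\gamma w_{i-1}$. Normalize by $w_0+2n\sum_{i=1}^Rw_i=1$, which gives $w_0\ge1/2$. The demand law has the following levels.

- Level $0$ gives weight $w_0$ to the linear law whose vector equals $x^*$ on $I_1$ and zero elsewhere.
- For $1\le i\le R$ and each $j\in I_{i+1}$, level $i$ gives weight $w_i$ to the median law of $A_{ij}(\zeta)=\{(i,l,\zeta_l):l\in[n]\}\cup\{j\}$. Here $\zeta$ has density $1+x_j^*g_i(\zeta)$ with respect to the uniform law.

We choose $q_i$ and $g_i$ while simulating the route. In round $i$, consider the means of all labels from rounds $1,\dots,i$ under the median laws of $A_{ij}(\zeta)$, for $j\in I_{i+1}$. These functions of $\zeta$, together with $1$, span a space $V_i$ of dimension at most $1+2nRm$. Lemma B.4 supplies $q_i$ and $g_i\perp V_i$, which fixes level $i-1$. Report the label means computed with the fixed levels below $i$ and with uniform $\zeta$ at all other levels.

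Each $g_{i'}$ with $i'\ge i$ is orthogonal to the functions induced by the round-$i$ labels. All reports are therefore exact under the final law, whatever $q_{R+1}$ is.

For $x$ in the cube, let $e_i=\sum_{t\in I_i}|x_t-x_t^*|$. In component $(i,j)$ we have $x_j^*\mathbb Ef_{q_i}\ge\gamma$. By (B.2) and the Lipschitz property,
$$L(x)-L(x^*)\ge w_0e_1+\sum_{i=1}^Rw_i(\gamma e_{i+1}-2ne_i)\ge\gamma w_Re_{R+1}.$$
For one of the choices $q_{R+1}=\pm(1,\dots,1)$, the route's allocation has $e_{R+1}\ge2n$. Its excess loss is then at least $\frac12(2n)^{-3R-1}$. Dividing by $32T^3$ finishes the proof. ∎

## B.4 The matching upper bound

We construct a quantum query algorithm that knows the demand and queries the allocation. It serves only to prove that a small space of labels exists; the resulting route is classical. In this model, only queries to the input string are charged. We use two published facts.

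**(Q1)** (Brassard et al. 2002.) Suppose each entry of a list in $[-M,M]$ can be computed with $O(1)$ queries. For $0<\theta\le1$, its average can be estimated within $\theta M$, with failure probability at most $\delta\le1/2$, using $O(\theta^{-1}\log(1/\delta))$ quantum queries.

**(Q2)** (Beals et al. 2001.) If an algorithm makes at most $Q$ queries, the probability of each outcome is a linear combination of indicators of events that specify at most $2Q$ input symbols.

**Proof of Theorem 5.1(c).** Consider one specialty with $\bar\nu\le1$ and $|y|\le1$. Let $K=2^\lambda$ be large. We will verify the hypothesis of Lemma B.1 with $\delta=O(1/K)$ and $m_0=\exp(O(K^{1/3}\lambda^5))$. Taking $K=\Theta(1/\varepsilon)$ then proves the theorem.

*Step 1: Reduction to a chain.* Round each $T\beta_c$ down to a value $(K-i)/K$ with $i\in[K]$, and group the classes by $i$. The gain changes by at most $1/K$. Add to group $K$ a class with zero reward and demand one, to absorb unused capacity.

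Let $d_i$ be the total demand of group $i$. For $0\le x\le d_i$, let $\rho_i(x)$ be the largest reward from $x$ units of that group. This function is concave and piecewise linear, with slopes in $[0,1]$. For $i<j$, define
$$U_{ij}(u,v)=\max\Big\{\sum_{h=i+1}^j\rho_h(z_h-z_{h-1})+\frac1K\sum_{h=i+1}^{j-1}\Gamma(z_h):\ z_i=u,\ z_j=v\Big\}.$$
By Lemma 5.1, the rounded gain is $U_{0K}(0,|y|)$ with $\Gamma=\Gamma_y$.

For any concave 1-Lipschitz $\Gamma$, the function $U_{ij}$ is concave on its domain $0\le v-u\le\sum_{h=i+1}^jd_h$. It is also 2-Lipschitz in each argument there. Indeed, a change of size $t$ in one endpoint can be absorbed by changes of one sign in the increments, totalling $t$. Each $z_h$ then moves by at most $t$.

Interpolate $\Gamma_y$ at the multiples of $1/K$, and round the slopes down to multiples of $1/K$, keeping the value zero at the origin. Call the result $\Gamma$. It is concave and within $2/K$ of $\Gamma_y$ on $[0,1]$. Extend it with slope one on the left and slope zero on the right. Round $|y|$ down to a multiple $e$ of $1/K$.

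Now $U=U_{0K}(0,e)$ is within $5/K$ of the true gain. The *input string* consists of $e$ and the values $\Gamma(j/K)$ for $j\in[K]$. It has $K+1$ symbols from an alphabet of size $K^2+1$.

*Step 2: A coarse approximation.* Let $N\le K$ be a power of two. Take as knots the multiples of $1/N$ and, for each $h\in[N]$, the last grid point up to which the slope of $\Gamma$ is at least $h/N$. Binary search finds these knots with $O(N\lambda)$ queries.

Between consecutive knots, both the length and the variation in slope are at most $1/N$. The interpolant $\bar\Gamma$ at the knots, extended as above, therefore satisfies $|\Gamma-\bar\Gamma|\le N^{-2}$.

*Step 3: Estimating a slope.* Take a segment of $L$ links, relabel its nodes $0,\dots,L$, and fix its right endpoint at $v$. Write $V(u)=U_{0L}(u,v)$. Let $a>0$ and $0<b\le1$, with $u\pm a$ interior to the domain of $V$. We will find $g$ such that
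$$V'_+(u+a)-2b\le g\le V'_-(u-a)+2b.\tag{B.5}$$

Write $\Gamma^a(z)=(\Gamma(z+a)-\Gamma(z-a))/(2a)$. To test a candidate $g$, start from $z_0=u$ and $p_1=-g$. Generate
$$x_h\in\arg\max_{0\le x\le d_h}\{\rho_h(x)-\hat p_hx\},\qquad z_h=z_{h-1}+x_h,\qquad p_{h+1}=p_h+\Gamma^a(z_h)/K.$$
Here $\hat p_h$ is any estimate with $|\hat p_h-p_h|\le b$; the algorithm does not compute $p_h$ itself. We claim that
$$z_L\ge v\ \Rightarrow\ V'_+(u+a)\le g+b,\qquad z_L<v\ \Rightarrow\ V'_-(u-a)\ge g-b.\tag{B.6}$$

Suppose $z_L\ge v$, and let $z^*$ be an optimal path from $u+a$, with increments $x_h^*$. Linear programming duality gives prices $p_h^*$ and supergradients $g_h\in\partial\Gamma(z_h^*)$ such that
$$x_h^*\in\arg\max_{0\le x\le d_h}\{\rho_h(x)-p_h^*x\},\qquad p_{h+1}^*=p_h^*+g_h/K,\qquad -p_1^*\in\partial V(u+a).$$

Assume for contradiction that $p_1^*<p_1-b$. We show inductively that $p_h^*<p_h-b$ and $z_{h-1}^*\ge z_{h-1}+a$. Given these inequalities, $p_h^*<\hat p_h$, so $x_h^*\ge x_h$ and $z_h^*\ge z_h+a$. Concavity then gives $g_h\le\Gamma^a(z_h)$, so $p_{h+1}^*<p_{h+1}-b$.

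At the last node we obtain $v=z_L^*\ge z_L+a>v$, a contradiction. Hence $V'_+(u+a)\le-p_1^*\le g+b$. The second implication of (B.6) follows by starting from $u-a$ and reversing the inequalities.

The conclusion of the first implication always holds at $g=2$, and that of the second at $g=-2$. Bisecting until the two candidates are within $b$ gives (B.5), after $O(\log(2/b))$ tests.

*Step 4: The cost of a test.* The part of $p_h$ coming from $\bar\Gamma$ needs no further queries. The remainder is a prefix sum of terms bounded by $1/(KaN^2)$, each computable with $O(1)$ queries.

Whenever the points $z_h$ of a dyadic block of indices have all been generated, estimate that block's sum within $b/\lambda$. Each required prefix is a union of at most $\lambda$ completed blocks, so these estimates supply $\hat p_h$.

For a block of length $\ell$, use the estimate zero if $\ell/(KaN^2)\le b/\lambda$. Otherwise apply (Q1) with failure probability $K^{-4}$, at a cost of $O(\ell\lambda^2/(KabN^2))$ queries. The block lengths total $O(L\lambda)$, so one test costs
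$$O\Big(\frac{L\lambda^3}{KabN^2}\Big).\tag{B.7}$$
Reversing the chain and negating its coordinates gives the same procedure when the left endpoint is the fixed one.

*Step 5: Finding a midpoint.* Take a dyadic segment from $i$ to $j$, with $L\ge2$ links and feasible endpoints in $[0,1]$. If $h$ is its middle node, its value is the maximum of
$$F(u)=U_{ih}(z_i,u)+\Gamma(u)/K+U_{hj}(u,z_j).$$
This function is concave and 5-Lipschitz on an interval $I\subseteq[0,1]$, which is known without queries.

Put $\kappa=L/(K^2\lambda^2)$. While $|I|>\kappa$, let $u$ be the center of $I$, and set $a=|I|/4$ and $b=\kappa/|I|$. Apply (B.5) to both halves and add $\Gamma^a(u)/K$. This gives $g$ with
$$F'_+(u+a)-4b\le g\le F'_-(u-a)+4b.$$
Delete the left quarter of $I$ if $g\ge0$, and the right quarter otherwise. The maximum of $F$ over $I$ falls by at most $4ab=\kappa$.

After $O(\lambda)$ deletions, return any remaining point. Its loss is $O(\lambda\kappa)=O(L/(K^2\lambda))$.

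The search uses $O(\lambda^2)$ tests, each with $ab=\kappa/4$. By (B.7), it costs $O(K\lambda^7/N^2)$ queries. Some estimate fails with probability $O(\lambda^2K^{-3})$. Even then the query bound holds, the returned point is feasible, and its loss is at most $5$.

*Step 6: Estimating the value.* Begin with the whole chain and a running total of zero. At depth $\ell=0,\dots,\lambda-1$, find a midpoint value $u$ by Step 5. Add $2^\ell\Gamma(u)/K$ to the total, and continue with a uniformly random half. When one link $h$ remains, add $K\rho_h(z_h-z_{h-1})$ and output the total.

Let $Z_\ell$ be the total on reaching depth $\ell$, plus $2^\ell$ times the value of the current segment. Then $Z_0=U$, and $Z_\lambda$ is the output. The difference $\mathbb EZ_\ell-\mathbb EZ_{\ell+1}$ is $2^\ell$ times the expected loss of the midpoint. Since $L=K2^{-\ell}$,
$$0\le U-\mathbb EZ_\lambda\le\sum_{\ell<\lambda}O\Big(\frac1{K\lambda}+\frac{2^\ell\lambda^2}{K^3}\Big)=O(1/K).$$
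The algorithm makes $Q=O(N\lambda+K\lambda^8/N^2)$ queries. Choosing $N=\Theta(K^{1/3}\lambda^{7/3})$ gives $Q=O(K^{1/3}\lambda^{10/3})$.

*Step 7: Extracting the labels.* Let $\mathcal V$ be the span, on the finite set of valid input strings, of the indicators in (Q2). It does not depend on $d$, and its dimension is $\exp(O(Q\lambda))\le\exp(O(K^{1/3}\lambda^5))$.

For each $d$, the expected output belongs to $\mathcal V$. So $U$, viewed as a function of the input string, is uniformly within $O(1/K)$ of $\mathcal V$.

Fix a finite $1/K$-net, in supremum norm, of a sufficiently large ball in $\mathcal V$. For each $d$, select the first net point nearest to $U$, and let $\phi(d)$ be its coordinates in a fixed basis. These labels are bounded and measurable. Evaluating the selected point at the string encoding $y$ gives a linear combination of the labels, with coefficients depending only on $y$. It is within $O(1/K)$ of $G_s(y,d)$ for every $d$. Lemma B.1 completes the proof. ∎

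# References

The Thesis. Thesis on decision-focused learning for multi-period operating-room capacity allocation, with a case study at an Ontario hospital. The author and title were not given in the copy available to us.

Beals, R., Buhrman, H., Cleve, R., Mosca, M., and de Wolf, R. (2001). Quantum lower bounds by polynomials. *Journal of the ACM* 48(4).

Bertsimas, D., and Kallus, N. (2020). From predictive to prescriptive analytics. *Management Science* 66(3).

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.

Brassard, G., Høyer, P., Mosca, M., and Tapp, A. (2002). Quantum amplitude amplification and estimation. *Contemporary Mathematics* 305.

Buhrman, H., and de Wolf, R. (2001). Communication complexity lower bounds by polynomials. *IEEE Conference on Computational Complexity*.

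Cesa-Bianchi, N., and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Dagan, Y., and Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*.

Donti, P., Amos, B., and Kolter, J. Z. (2017). Task-based end-to-end model learning in stochastic optimization. *NeurIPS*.

Elmachtoub, A. N., and Grigas, P. (2022). Smart "predict, then optimize". *Management Science* 68(1).

Er, C., and Liu, M. (2025). Decision-focused bias correction for fluid approximation. arXiv:2512.15726.

Feldman, V., Guzmán, C., and Vempala, S. (2017). Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*.

Garg, A., and Li, M. L. (2026). Learning to allocate: What should we predict? arXiv:2612.33067.

Gopalan, P., Okoroafor, P., Raghavendra, P., Shetty, A., and Singhal, M. (2024). Omnipredictors for regression and the approximate rank of convex functions. *COLT*.

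Homem-de-Mello, T., Valencia, J., Lagos, F., and Lagos, G. (2024). Forecasting outside the box: Application-driven optimal pointwise forecasts for stochastic optimization. arXiv:2411.03520.

Paturi, R. (1992). On the degree of polynomials that approximate symmetric Boolean functions. *STOC*.

Ramaswamy, H. G., Agarwal, S., and Tewari, A. (2013). Convex calibrated surrogates for low-rank loss matrices with applications to subset ranking losses. *NeurIPS*.

Shah, S., Wang, K., Wilder, B., Perrault, A., and Tambe, M. (2022). Decision-focused learning without decision-making: Learning locally optimized decision losses. *NeurIPS*.

Sherstov, A. A. (2011). The pattern matrix method. *SIAM Journal on Computing* 40(6).
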